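# How Large a Labeled Temporal Constraint Network Must Be

Claude

*Autonomous unpublished manuscript*

## Abstract

Barber's labeled temporal networks store labeled intervals and inconsistent label sets. For $n$ time points and $e$ constraints of at most $l$ disjuncts, he bounds both by $O(l^e)$. We determine the worst-case sizes for networks with at most one constraint per pair of points and arbitrary real bounds.

For $e\ge n-1$ and up to factors $2^{O(n)}$, a labeled constraint needs $(le/n)^{n-1}$ intervals in the worst case. Without labels, a minimal constraint can still have that many intervals when $l\ge3$. With two disjuncts, however, the maximum is $(e/n)^{2(n-1)/3}$. When every pair may be constrained, sharing label sets through unions and products still requires size $(nl)^{(1-o(1))n}$.

When $e/n\to\infty$, the largest number of minimal inconsistent label sets is $(2^el^n)^{1+o(1)}$. On a cycle it can reach $(l+1)^{e-1}/(le^2)$, so the bound $O(l^e)$ does not hold for these sets.

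## 1. Introduction

A disjunctive metric constraint restricts the distance between two time points to a union of intervals. The *minimal constraint* between two points is the set of distances that occur in solutions. Dechter, Meiri and Pearl (1991) compute it by solving $l^e$ non-disjunctive networks, one for each choice of disjuncts. Schwalb and Dechter (1997) study the growth in the number of intervals during propagation, which they call *fragmentation*.

Barber (2000) gives each input disjunct a label and attaches a label set to each derived interval. He also maintains the inconsistent label sets (I-L-Sets), so that conditional queries can be answered by look-up. His Section 4.5 bounds both structures by $O(l^e)$ and singles out $l\le2$ as the usual case in scheduling. He proposes more efficient management of label sets, and asks when their size can be bounded. Conrad and Williams (2011) use related labeled structures to store plans with choice compactly.

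It is therefore natural to ask how small these structures can be. Hyperplane counting (Buck, 1943; see also Postnikov & Stanley, 2000) shows that only $(O(le/n))^{n-1}$ choices of disjuncts are consistent. For minimal constraints, the best lower bound we know of is the elementary $l^{n-1}$, given by a chain. Dabrowski, Jonsson, Ordyniak and Osipov (2024) give algorithms and conditional time bounds for deciding consistency. Lagerkvist, Groven and Eriksson (2026) count non-redundant constraints in qualitative networks. De Colnet (2020) proves a $2^{\Omega(\sqrt n)}$ lower bound for decomposable circuits (DNNF) representing a linear inequality, which is a temporal network on a cycle.

We obtain unconditional lower bounds together with matching upper bounds. Throughout, each pair of points carries at most one constraint, and the size of the constants is unrestricted.

- **Minimal constraints (Theorem 7).** Up to factors $2^{O(n)}$, the largest number of intervals is $(le/n)^{n-1}$ for $l\ge3$, and $(e/n)^{2(n-1)/3}$ for $l=2$. The exponent $2/3$ is our main result. Its upper bound also holds when arbitrary I-L-Sets are asserted as non-binary constraints.

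- **Labeled constraints (Theorems 8 and 10).** If labels are kept, the worst case is $(le/n)^{n-1}$ for every $l\ge2$, to the same accuracy. When every pair may be constrained, decision diagrams and DNNF need size $(nl)^{(1-o(1))n}$ to represent the consistent choices, essentially the size of a plain list.

- **I-L-Sets (Theorems 11 and 12).** When $e/n\to\infty$, the largest number of minimal I-L-Sets is $(2^el^n)^{1+o(1)}$. On cycles it is not $O(l^e)$ for any fixed $l\ge2$.

For instance, take $l=2$ and $e=\binom n2$, so that Barber's bound is about $2^{n^2/2}$. It can be lowered to $n^{n+o(n)}$ for labeled constraints and to $n^{2n/3+o(n)}$ for unlabeled ones, and no further. For I-L-Sets, its exponent is already asymptotically optimal.

Section 2 fixes the terminology. Sections 3 and 4 give the upper and lower bounds on fragmentation. Section 5 deals with labeled constraints and Section 6 with I-L-Sets. Section 7 concludes.

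## 2. Basic Concepts

**Definition 1 (*Networks*).** A network has $n$ time points, where point $v$ takes a real value $x_v$, and at most $e$ constraints on distinct pairs of points. A constraint $c_{uv}$ is a list of at most $l$ pairwise disjoint intervals, its *disjuncts*. It requires $x_v-x_u$ to lie in one of them. Intervals may be open, closed, half-open or unbounded, and $c_{vu}=-c_{uv}$. We assume $n\ge2$, $l\ge2$ and $n-1\le e\le\binom n2$. ◊

**Definition 2 (*Scenarios and I-L-Sets*).** Each disjunct has its own label. A *label set* contains at most one label of each constraint. It is *consistent* if some solution of the whole network satisfies all its disjuncts, and it is an *I-L-Set* otherwise. An I-L-Set is *minimal* if its proper subsets are consistent. A *scenario* is a consistent label set with one label of every constraint. ◊

**Definition 3 (*Ranges and fragments*).** Fix two points $s$ and $t$. The *range* $R_\sigma$ of a scenario $\sigma$ is the interval of values of $x_t-x_s$ over its solutions. The minimal constraint is the union of all ranges, and its connected components are its *fragments*.

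In a *restricted network*, an arbitrary family of scenarios is discarded before the union is taken. This is the effect of asserting I-L-Sets, as in Section 6 of Barber (2000). ◊

For upper bounds, we may assume that all disjuncts are closed and bounded. To see this, choose one solution of each scenario. Shrink each disjunct to the convex hull of the chosen distances that it contains, and delete it if it contains none. The scenarios do not change, and disjoint ranges remain disjoint. We call the resulting network *compact*.

We will often use the standard estimate

$$\sum_{j\le J}\binom Mj\le(3M/J)^J\qquad(0<J\le M).\tag{e1}$$

**Theorem 1.** A network has at most $(3le/(n-1))^{n-1}$ scenarios.

***Proof:*** Make the network compact and fix $x_s=0$. Separate consecutive disjuncts of each constraint by a hyperplane $x_v-x_u=\text{constant}$. Different scenarios lie in different open cells of an arrangement of at most $le$ hyperplanes in $\mathbb R^{n-1}$. There are at most $\sum_{j\le n-1}\binom{le}{j}$ such cells (Buck, 1943). ◊

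## 3. An Upper Bound on Fragmentation

The ends of a range are lengths of shortest paths, which may have $n-1$ edges. We will find a value *inside* the range that has a shorter description.

In this section the network is compact. We also assume that $s$ and $t$ are connected in the constraint graph, since otherwise there is at most one fragment.

### 3.1 A Test Value in Each Range

Fix a scenario $\sigma$. Each constrained pair gives two arcs, $(u,v)$ and $(v,u)$. Let $w(u,v)$ be the largest value of $x_v-x_u$ allowed by the disjunct chosen in $\sigma$. Let $W(u,v)$ be the largest value allowed by the whole constraint. We extend $w$ and $W$ additively to sets of arcs.

Let $P$ be a simple directed path from $s$ to $t$ of least $w$-weight, and let $Q$ be one from $t$ to $s$. By Dechter et al. (1991),

$$R_\sigma=[-w(Q),\,w(P)].$$

Let $H$ be the undirected graph formed by the edges of $P$ and $Q$. Let $Z$ be a path from $s$ to $t$ in $H$ with the fewest edges.

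If an edge of $Z$ is a bridge of $H$, it separates $s$ from $t$. Then $P$ crosses it in the direction of $Z$, and $Q$ crosses it in the opposite direction. We select one arc of $P$ or $Q$ on each edge of $Z$, according to three cases:

i) The edge is not a bridge of $H$. We select any such arc.

ii) The edge is a bridge, and its disjunct is neither the first nor the last of its constraint. We call it an *inner bridge*, and select the arc of $P$.

iii) The edge is a bridge, and its disjunct is the first or the last. We call it an *outer bridge*. At least one of its two arcs has $w=W$, and we select such an arc.

The selected arcs on outer bridges form sets $B^+$ and $B^-$, according to whether they point along $Z$ or against it. The other selected arcs form $A^+$ and $A^-$ in the same way. For a set $B$ of arcs, let $\partial B$ be the linear form $\sum_{(u,v)\in B}(x_v-x_u)$. Then

$$x_t-x_s=\partial A^+-\partial A^-+\partial B^+-\partial B^-.\tag{e2}$$

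**Definition 4 (*Signature*).** Suppose that $Z$ crosses an edge from $u$ to $v$. Its *contribution* is $w(u,v)$ if $(u,v)$ is selected, and $-w(v,u)$ otherwise. In both cases, this is an end of a disjunct of $c_{uv}$. The *signature* of $\sigma$ consists of:

- the unordered set of edges of $Z$ that are not outer bridges, each with its direction along $Z$ and its contribution;
- the linear form $\partial B^+$. ◊

**Theorem 2.** If $Z$ has $d$ edges, of which $j$ are not bridges of $H$, then $j\le2(n-1-d)$. In particular, $j\le2(n-1)/3$.

***Proof:*** We use the familiar layering argument for the diameter of a bridgeless graph. Divide $H$ into layers by the number of edges needed to reach a point from $s$. Suppose that $b$ of the layers $0,\dots,d$ have at least two points. Then $d+1+b\le n$.

An edge of $Z$ between two one-point layers is a bridge. Hence $j\le2b\le2(n-1-d)$. Adding $2j\le2d$ gives the second claim. ◊

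**Theorem 3.** In a given network, scenarios with the same signature have intersecting ranges.

***Proof:*** For a linear form $\varphi$, let $\mu(\varphi)$ be its supremum over all solutions of the network. Define the *test value*

$$\tau=w(A^+)-w(A^-)+\mu(\partial B^+)-\mu(\partial B^-).$$

The signature gives $w(A^+)-w(A^-)$, which is the sum of the contributions. It also gives $\partial A^+-\partial A^-$ and $\partial B^+$, and therefore $\partial B^-$ by (e2). Thus $\tau$ depends only on the signature. It remains to show that $\tau\in R_\sigma$.

Let $x$ be a solution of $\sigma$. Each arc $(u,v)$ has a non-negative slack $w(u,v)-(x_v-x_u)$. The slacks along $P$ and along $Q$ add up to $\delta=w(P)+w(Q)$, which is the length of $R_\sigma$.

For $B=B^+$ or $B=B^-$, we have

$$\partial B(x)\le\mu(\partial B)\le W(B)=w(B).$$

So each of the four terms of $\tau$ differs from the corresponding term of (e2) by at most the total slack of its arcs. The selected arcs are distinct arcs of $P$ or $Q$. Consequently,

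$$|\tau-(x_t-x_s)|\le\delta.$$

Choosing $x$ with $x_t-x_s=\max R_\sigma$ gives $\tau\ge\min R_\sigma$. Choosing $x$ with $x_t-x_s=\min R_\sigma$ gives $\tau\le\max R_\sigma$. ◊

### 3.2 Counting Signatures

**Theorem 4.** In any network, restricted or not, the number of fragments is at most:

i) $3^{n-1}\bigl(36e/(n-1)\bigr)^{2(n-1)/3}$, if $l=2$;

ii) $n!\,(l-2)^{n-1}\exp(O(n^{3/4}))$, if $l\ge3$, with an absolute implied constant.

***Proof:*** For each fragment, choose a scenario whose range lies in it. These ranges are pairwise disjoint, and remain so when the network is made compact. By Theorem 3, it suffices to count signatures.

i) There are no inner bridges. By Theorem 2, a signature records at most $2(n-1)/3$ edges. Each record is one of at most $8e$ possibilities: an edge, one of two directions, and one of four ends.

The form $\partial B^+$ has coefficients in $\{-1,0,1\}$ with sum zero, so there are at most $3^{n-1}$ such forms. The bound follows from (e1).

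ii) Suppose that a signature records $n-1-r$ edges. They divide the $n$ points into $r+1$ directed paths, counting isolated points as paths. This can be done in $\binom{n-1}{r}\,n!/(r+1)!$ ways.

Since $Z$ has at least $n-1-r$ edges, Theorem 2 shows that at most $2r$ recorded edges are not bridges. Each of these has at most $2l\le6(l-2)$ possible contributions. Each inner bridge has at most $l-2$.

Only the ends of the $r+1$ paths can occur in $\partial B^+$, which leaves at most $9^{r+1}$ forms. Hence the number of signatures is at most

$$n!\,(l-2)^{n-1}\sum_{r=0}^{n-1}\frac{9^{r+1}}{(r+1)!}\binom{n-1}{r}\sum_{j\le2r}\binom nj6^j.$$

The term for $r=0$ is $9$. For $r\ge1$, apply (e1) with $M=2n$ to the inner sum, and use $r!\ge(r/3)^r$. The term is then at most $9(Cn^3/r^4)^r$ for an absolute constant $C$. Its maximum over $r$ is $\exp(O(n^{3/4}))$. ◊

## 4. Networks That Reach the Bound

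### 4.1 Link Networks

We pack the points into a window so tightly that all consecutive distances must be isolated values of their constraints.

**Definition 5 (*Link network*).** Take a loopless directed multigraph on $k\ge3$ points. No arc enters $s$, leaves $t$, or goes from $s$ to $t$. Its arcs are called *links*, and the $i$-th link has length $1+2^{-i-2}$, for $i\ge1$. Let $\Lambda_{uv}$ be the set of lengths of the links from $u$ to $v$. For points $u,v\notin\{s,t\}$, the constraints are

$$c_{uv}=(-\infty,-\tfrac32]\cup(-\Lambda_{vu})\cup\Lambda_{uv}\cup[\tfrac32,\infty),$$

$$c_{sv}=\Lambda_{sv}\cup[\tfrac32,\infty),\qquad c_{vt}=\Lambda_{vt}\cup[\tfrac32,\infty),\qquad c_{st}=[0,k-\tfrac34].$$

Each link length is a one-point disjunct. ◊

**Theorem 5.** The minimal constraint between $s$ and $t$ in a link network is a finite set. It has one element for each Hamiltonian path of links from $s$ to $t$.

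***Proof:*** In a solution, $s$ is first, $t$ is last, and any two points are at least $1$ apart. The $k-1$ consecutive distances add up to at most $k-3/4$, so each is at most $5/4$. Each is therefore the length of a link from the earlier point to the later one.

Conversely, lay out the points along a Hamiltonian path of links. Non-consecutive points are at least $2$ apart, and the total length is less than $k-3/4$. So this is a solution.

Different paths use different sets of links, and therefore have different total lengths. ◊

**Example 1:** Take the links $s\to a$, $a\to b$, $b\to t$, $s\to b$, $b\to a$, $a\to t$, in this order. The minimal constraint is $\{3+7/32,\ 3+7/256\}$, with one value for each order of $a$ and $b$.

**Theorem 6.** The following networks exist.

i) For $n=6m+2$ with $m\ge1$, a network with $l=2$ whose minimal constraint consists of $(m!)^4$ isolated values.

ii) For $n\ge3$ and $l\ge3$, a network whose minimal constraint consists of at least $(n-2)!\,(l-2)^{n-1}/2^{n-3}$ isolated values.

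iii) For $n\ge3$ and $l\ge3$, a restricted network with $(n-2)!\,(l-2)^{n-1}$ fragments.

***Proof:*** i) Take four classes $V_0,\dots,V_3$ of $m$ points each. Put a link from every point of $V_i$ to every point of $V_{i+1}$, with indices modulo $4$. Add links from $s$ to all of $V_0$, and from all of $V_3$ to $t$. There are $(m!)^4$ Hamiltonian paths from $s$ to $t$.

The only constraints with more than two disjuncts join consecutive classes. Each has three disjuncts $I_1<I_2<I_3$, and exactly one of its points lies in $V_1\cup V_3$.

Give every $v\in V_1\cup V_3$ a twin $v'$, with $c_{vv'}=[0,0]$. Replace each such constraint $c_{uv}$ by

$$c_{uv}=I_1\cup\operatorname{conv}(I_2\cup I_3),\qquad c_{uv'}=\operatorname{conv}(I_1\cup I_2)\cup I_3.$$

The intersection of these two sets is the original constraint. The new network has $6m+2$ points and the same minimal constraint.

ii) Put $l-2$ links on every pair other than $\{s,t\}$. Direct those at $s$ outwards and those at $t$ inwards. Direct the others independently at random, as in Szele's (1943) argument for tournaments. The expected number of Hamiltonian paths is the stated quantity, so some orientation has at least that many.

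iii) Orient each pair $(u,v)$ arbitrarily and give it its own number $\theta_{uv}=3^i$, with $i\ge1$. Let $c_{uv}$ consist of $(-\infty,\theta_{uv}-1]$, $[\theta_{uv}+1,\infty)$, and $l-2$ isolated values $\theta_{uv}+3^{-j}$. No exponent $j\ge1$ is used twice in the network.

Choose any Hamiltonian path from $s$ to $t$, and an isolated value on each of its edges. This fixes all distances. For a pair $(u,v)$ that is not an edge of the path, $x_v-x_u-\theta_{uv}$ is a non-zero multiple of $3$ plus an error below $1/2$. So the choice gives a solution, and its scenario has a one-point range.

Signed sums of distinct powers of $3$ determine their terms, so these ranges are all different. Discard all other scenarios. ◊

Thus, for restricted networks with $l\ge3$, the maximum is $n!\,(l-2)^{n-1}$ up to a factor $\exp(O(n^{3/4}))$. Part (iii) places no limit on the number of asserted I-L-Sets. Parts (i) and (ii) assert none.

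### 4.2 Networks of Every Density

**Theorem 7.** Let $F(n,e,l)$ be the largest number of fragments of a minimal constraint. With absolute implied constants,

$$F(n,e,l)^{1/(n-1)}=\begin{cases}\Theta\bigl((e/n)^{2/3}\bigr)&\text{if }l=2,\\[2pt] \Theta(le/n)&\text{if }l\ge3.\end{cases}$$

The same holds for restricted networks.

***Proof:*** The upper bounds are Theorem 4(i) and Theorem 1.

For the lower bounds, there is an absolute $c>0$ such that, for every $k\ge2$, some network on $k$ points has a finite minimal constraint of size at least

$$(ck)^{2(k-1)/3}\quad(l=2),\qquad(clk)^{k-1}\quad(l\ge3).$$

This follows from Theorem 6. For $l=2$, we add at most five unconstrained points to its network, and the resulting polynomial loss is absorbed in $c$. A single constraint of $l$ isolated values covers the remaining small cases.

Let $d=\lfloor e/(n-1)\rfloor$. Divide $n-1$ into $\lceil(n-1)/d\rceil$ nearly equal integers $p_i$. Each lies between $d/2$ and $d$. Take one of the above networks on $p_i+1$ points for each $i$, and identify the point $t$ of each with the point $s$ of the next.

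The result has $n$ points and at most $\sum_ip_i(p_i+1)/2\le d(n-1)\le e$ constraints. Its minimal constraint is the sum of the finite minimal constraints of the blocks.

For finite sets $X,Y$ and all but finitely many $\lambda>0$, we have $|X+\lambda Y|=|X||Y|$. So the blocks can be scaled in turn to make their sizes multiply. Since $p_i+1\ge e/(4n)$, the bounds follow. ◊

The assumption of one constraint per pair matters for $l=2$. Two constraints of two disjuncts on the same pair can express one of three disjuncts.

## 5. The Cost of Keeping the Labels

### 5.1 Labeled Constraints

**Definition 6 (*Exact labeled constraint*).** A labeled constraint between $s$ and $t$ is a finite list of intervals, each with a label set. It is *exact* if, for every scenario $\sigma$, the union of the intervals whose label sets are contained in $\sigma$ equals $R_\sigma$. ◊

Exactness is what allows a query conditioned on labels to be answered from the list.

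**Theorem 8.** Let $L(n,e,l)$ be the worst-case length of a shortest exact labeled constraint. For all $l\ge2$,

$$L(n,e,l)^{1/(n-1)}=\Theta(le/n).$$

***Proof:*** One interval per scenario suffices, so Theorem 1 gives the upper bound.

The lower end of every range must be the lower end of an interval in the list. For $l\ge3$, the networks of Theorem 7 therefore give the lower bound.

For $l=2$, take $k\ge3$ points and one link, of length $\lambda_{uv}$, on every ordered pair permitted by Definition 5. For $u,v\notin\{s,t\}$, impose only

$$c_{uv}=(-\infty,-\lambda_{vu}]\cup[\lambda_{uv},\infty),\qquad c_{sv}=[\lambda_{sv},\infty),\qquad c_{vt}=[\lambda_{vt},\infty).$$

This is a single machine with sequence-dependent set-up times. Each order of the $k-2$ intermediate points gives a scenario. Any two links together are longer than any one link, so the lower end of its range is the sum of its consecutive link lengths. These $(k-2)!$ sums are distinct.

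Lower ends add when blocks are joined in series. The construction of Theorem 7, with a single distance constraint for blocks of two points, completes the proof. ◊

### 5.2 Shared Label Sets

A long list of label sets may have a short description if common parts are shared. We show that, in the worst case, sharing saves almost nothing.

**Definition 7 (*Label circuit*).** A label circuit is an acyclic circuit in which each gate $g$ generates a non-empty family $\mathcal A_g$ of sets of labels.

- A leaf generates one set, with at most one label.
- A *union* gate generates the union of the families of its children.
- A *product* gate with children $g',g''$ generates all sets $a'\cup a''$ with $a'\in\mathcal A_{g'}$ and $a''\in\mathcal A_{g''}$.

The circuit *represents* a network if its output generates exactly the scenarios. Its size is its number of wires. ◊

A DNNF (Darwiche, 2001) for the scenarios, with one Boolean variable per label, gives a label circuit: smooth it, and replace negative literals by the empty set. The size grows by a factor polynomial in $le$. Ordered decision diagrams are a special case.

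In the rest of this section $n\to\infty$, and all estimates are uniform in $l\ge2$. Put

$$h=\lceil n/\sqrt{\ln n}\,\rceil,\quad d=h(l-1),\quad\gamma=(\ln n)^{-1/8},\quad k=\lceil\ln d\rceil,\quad K=2k^4.$$

The network has $h$ *anchors*, constrained to coincide, which we place at time $0$. It also has $m=n-h$ *main points*. For $0\le i<h$ and $a=i(l-1)$, the constraint from anchor $i$ to each main point has the $l$ disjuncts

$$[0,a],\ \{a+1\},\ \dots,\ \{a+l-2\},\ [a+l-1,d].$$

Together, these force $x_v\in\{0,\dots,d\}$. The anchor labels of $v$ determine $x_v$, and the position of each label in its list is a non-decreasing function of $x_v$.

For each pair $u<v$ of main points, draw $l-1$ independent uniform integers from $[-d,d]$. Let $c_{uv}$ be the real line with the open intervals of radius $1/2$ around them removed. It has at most $l$ disjuncts. Scenarios correspond bijectively to solutions.

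**Theorem 9.** For large $n$, some outcome has at least $d^{(1-o(1))n}$ scenarios and the following property.

(∗) There do not exist disjoint sets $U,V$ of at least $\gamma n$ main points each, and sets $X_v\subseteq\{0,\dots,d\}$ of size at least $K$ for $v\in U\cup V$, such that $X_v-X_u\subseteq c_{uv}$ for all $u\in U$ and $v\in V$.

***Proof:*** Suppose that such sets exist. From each $X_v$, draw a sequence $Y_v$ of $k$ independent uniform elements. Call a pair $(u,v)\in U\times V$ *spread* if the $k^2$ differences between $Y_v$ and $Y_u$ are distinct.

Two given differences coincide with probability at most $1/K$. So a pair fails to be spread with probability at most $k^4/(2K)=1/4$. Hence some choice of the sequences has at least $\gamma^2n^2/2$ spread pairs, and all their differences avoid the removed integers.

There are at most $3^n(d+1)^{kn}=\exp(O(k^2n))$ choices of $U$, $V$ and the sequences. For a fixed choice with that many spread pairs, the probability of avoiding the removed integers is at most

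$$\Bigl(1-\frac{k^2}{2d+1}\Bigr)^{(l-1)\gamma^2n^2/2}\le\exp\Bigl(-k^2n\cdot\frac{\gamma^2n}{6h}\Bigr).$$

Since $\gamma^2n/h\to\infty$, property (∗) fails with probability at most $(d+1)^{-n}$ for large $n$.

The expected number of scenarios is

$$(d+1)^m\Bigl(1-\frac1{2d+1}\Bigr)^{(l-1)\binom m2}\ge d^m\exp\bigl(-n^2/(4h)\bigr)=d^{(1-o(1))n}.$$

Outcomes that violate (∗) contribute at most $1$ to this expectation. So some outcome has both properties. ◊

The next proof charges scenarios to wires, in the manner of Jerrum and Snir (1982). Berkholz and Vinall-Smeeth (2023) apply related reasoning to cliques in random graphs.

**Theorem 10.** Over networks with $n$ points and $e=\binom n2$, the worst-case size of a smallest representing label circuit is $(nl)^{(1+o(1))n}$, uniformly in $l\ge2$.

***Proof:*** Listing the scenarios gives the upper bound, by Theorem 1. For the lower bound, take a circuit for the network of Theorem 9, and remove the gates that do not lead to the output.

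i) *Each main point is controlled by one side.* Let $\mathcal A,\mathcal B$ be non-empty families such that $a\cup b$ is a scenario for all $a\in\mathcal A$ and $b\in\mathcal B$. For any constraint, either every $a$ contains one of its labels, or every $b$ does. So its label in $a\cup b$ depends only on $a$ or only on $b$.

Suppose that one anchor label of $v$ varied with $a$ and another with $b$. We could then raise the first while lowering the second. This is impossible, since both are non-decreasing functions of $x_v$. Hence $x_v$ depends only on $a$ or only on $b$.

ii) *Wide gates.* Let $\mathcal B_g$ be the family of all sets $b$ such that $a\cup b$ is a scenario for every $a\in\mathcal A_g$. At the output, it contains the empty set. If $b\in\mathcal B_g$ and $g$ is a union gate, then $b\in\mathcal B_{g'}$ for each child $g'$. If $g$ is a product gate, then $b\cup a''\in\mathcal B_{g'}$ for each $a''\in\mathcal A_{g''}$. Thus every $\mathcal B_g$ is non-empty.

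Consider a main point that takes at least $K$ values on $\mathcal A_g\times\mathcal B_g$. Call it *free below* $g$ if its value depends on $a$, and *free above* $g$ if it depends on $b$. Call $g$ *wide* if at least $\gamma n$ points are free below it.

Values controlled by opposite sides occur in all combinations. By (∗), a wide gate therefore has fewer than $\gamma n$ points free above it.

A family of scenarios in which fewer than $3\gamma n$ points take at least $K$ values has size at most

$$T=K^n(d+1)^{3\gamma n}=d^{o(n)}.$$

So the output is wide for large $n$. No leaf is wide.

iii) *Charging.* For a scenario $\sigma$, descend from the output through wide gates $g$, keeping a decomposition $\sigma=a\cup b$ with $a\in\mathcal A_g$ and $b\in\mathcal B_g$.

At a union gate, choose a child $g'$ that generates $a$. Move to it if it is wide, and otherwise charge $\sigma$ to that wire. At a product gate, move to a wide child if there is one, and otherwise charge $\sigma$ to the first wire of the gate.

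The scenarios charged to a union wire arise from $\mathcal A_{g'}\times\mathcal B_g$. By (i), a point that takes at least $K$ values there is free below $g'$ or free above $g$. There are fewer than $2\gamma n$ such points.

The scenarios charged at a product gate arise from $\mathcal A_g\times\mathcal B_g$. A point that is free below $g$ is free below one of its children. This follows by fixing $b$ and applying (i) to $\mathcal A_{g'}$ and $\{a''\cup b:a''\in\mathcal A_{g''}\}$. So fewer than $3\gamma n$ points take at least $K$ values.

Thus each wire receives at most $T$ scenarios. There are at least $d^{(1-o(1))n}$ wires, and $d=(nl)^{1-o(1)}$. ◊

## 6. The Number of Inconsistent Label Sets

Barber's reasoning process regards a label set as inconsistent when it contains a stored I-L-Set. If this test is sound and complete, every minimal I-L-Set must be stored. Let $N(n,e,l)$ be their largest possible number.

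### 6.1 Cycles

The bound $O(l^e)$ was inferred from the fact that supersets are not stored. However, a family of partial label sets with no containments can be exponentially larger than $l^e$. The next construction adapts the Boolean function with many prime implicants of Chandra and Markowsky (1978).

**Theorem 11.** For $e\ge3$ and $l\ge2$, some cycle of $e$ constraints has at least $(l+1)^{e-1}/(le^2)$ minimal I-L-Sets. No network has more than $(l+1)^e$.

***Proof:*** The upper bound counts all label sets.

For the lower bound, take a path of $e-1$ constraints, each with the isolated values $0,\dots,l-1$. Classify its $(l+1)^{e-1}$ label sets by the number $q$ of unlabeled constraints and the sum $a$ of the chosen values. There are at most $le^2$ classes. Choose a largest one, and close the cycle by requiring the total length to lie in

$$(-\infty,a-1]\cup[a+q(l-1)+1,\infty).$$

A label set in this class allows exactly the integer lengths from $a$ to $a+q(l-1)$, so it is an I-L-Set. Deleting any label strictly enlarges this set of integers, so it is minimal. ◊

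### 6.2 Denser Networks

**Theorem 12.** If $e/n\to\infty$, then, uniformly in $l\ge2$,

$$\log_2N(n,e,l)=(1+o(1))(e+n\log_2l).$$

The lower bound is attained by minimal I-L-Sets of $(1/2+o(1))e$ labels each.

***Proof:*** i) *Upper bound.* A non-empty minimal I-L-Set consists of a subset of a scenario and one further label. By Theorem 1,

$$N\le le\cdot2^e\bigl(3le/(n-1)\bigr)^{n-1}.$$

Its logarithm is at most $e+n\log_2l+O(n\log(e/n))$, and the last term is $o(e)$.

ii) *A network with two disjuncts.* Let $g$ be an even integer closest to $\log_2(e/n)$. Then $g\to\infty$, $g=O(\log n)$ and $gn=o(e)$.

Take an origin at time $0$ and *pointers* $w,z,y_1,\dots,y_{g/2}$, whose names also denote their times. A chain from the origin with steps $\{0,2^ia\}$, for $0\le i<\lceil\log_2n\rceil$, forces a pointer to be a non-negative multiple of $a$. It allows every such multiple up to $(n-1)a$. Use $a=10g$ for $w$, and $a=10$ for the other pointers.

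The remaining $m=n-O(\log^2n)$ points have times $x_0,\dots,x_{m-1}$. For a parameter $D$, impose

$$x_v\in[-1,1],\qquad z\in[0,10(m-1)],\qquad z-w\in[10g,10(g+D-1)],$$

$$y_j-w\in[0,10(g-1)],\qquad y_{j+1}-y_j\in[10,\infty),$$

$$z-x_v\in(-\infty,10v-1]\cup[10v+2,\infty),$$

$$y_j-x_v\in(-\infty,10v-2]\cup[10v+1,\infty).$$

The last two constraints say exactly that $z=10v$ forces $x_v=1$, and that $y_j=10v$ forces $x_v=-1$.

A *star* is a pair $(v,i)$ with $i\ge0$, $v<m$ and $g(i+1)\le v<g(i+1)+D$. Its $g$ edges join $v$ to the points $u=gi,\dots,gi+g-1$. Different stars have no edge in common. On each such edge, impose

$$x_v-x_u\in[-2,1]\cup\{2\},$$

and call the two labels *low* and *high*.

There are $O(gn)$ constraints outside the stars. Increasing $D$ by one adds at most $m$ star edges, and $D=m$ gives at least $\binom m2-gm$ of them. Choose the largest $D\le m$ for which there are at most $e$ constraints in total. Then $D\ge g$ eventually, and the number of star edges is $E=(1-o(1))e$.

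iii) *Its minimal I-L-Sets.* In every solution, $z=10v$ and $w=10gi$ for some star $(v,i)$. The pointers $y_j$ force $g/2$ edges of this star to be high.

Conversely, choose any star and any $g/2$ of its edges. Set the pointers accordingly, and give time $0$ to every $x_u$ that they do not force. In this solution, exactly the chosen edges are high.

Now select $g/2+1$ edges in every star, and let $\nu$ consist of their low labels. Every solution makes some selected edge high, so $\nu$ is an I-L-Set. If one label is deleted, its star has $g/2$ unselected edges, and the preceding solution applies. So $\nu$ is minimal.

Each such set has $(1/2+o(1))e$ labels, and their number is

$$\binom g{g/2+1}^{E/g}=2^{(1-o(1))e}.$$

iv) *More disjuncts.* All distances in solutions are bounded. Intersect every constraint with $[-Y,Y]$, where $Y$ is large enough to preserve all solutions and labels. Let $M>nY$ and $q=\lfloor(l-2)/4\rfloor$. Replace each disjunct $I$ by the translates $I+Mj$, for $-q\le j\le q$. Each constraint now has at most $l$ disjoint disjuncts.

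Consider a solution of the new network. The integers $j$ add up to zero around each simple cycle, because $M>nY$. They are therefore differences $a_v-a_u$ of integers assigned to the points. Subtracting $Ma_v$ from each time gives a solution of the old network, with the corresponding labels.

For $a\in\{0,\dots,q\}^n$, let $\nu^a$ be obtained from $\nu$ by translating its disjunct on each pair $(u,v)$ by $M(a_v-a_u)$. By the preceding paragraph, $\nu^a$ is an I-L-Set. It is minimal, because the solutions used in (iii) can be translated by $Ma$.

Since $D\ge g$, every $v$ with $g\le v<m$ is the centre of a star. So $\nu$ has a label on an edge from $v$ to a point of smaller index. If all other coordinates of $a$ are zero, then $\nu^a$ determines $a_g,\dots,a_{m-1}$ in turn. It also determines $\nu$. Hence

$$N\ge2^{(1-o(1))e}(q+1)^{m-g}.$$

As $q+1\ge l/8$, $m-g=(1-o(1))n$ and $n=o(e)$, the lower bound follows. ◊

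## 7. Conclusions

We have determined how far the size bounds for labeled temporal networks can be improved, when each pair of points carries at most one constraint. On dense networks, labeled constraints can be much shorter than $l^e$. However, worst-case networks need about one interval per scenario, and sharing label sets does not lower the leading exponent. Removing the labels lowers that exponent only in the two-disjunct case, where it falls by exactly one third. A complete store of I-L-Sets can need $2^{(1-o(1))e}$ sets of about $e/2$ labels, even with two disjuncts.

Some questions remain open. Theorems 7 and 8 leave the constants in the base undetermined. For $l\ge3$ and $e=\binom n2$, the base is exact when arbitrary I-L-Sets may be asserted, but a factor $2^{n+o(n)}$ separates our bounds when none are. The circuit bound is proved only for networks in which every pair may be constrained.

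## References

Barber, F. (2000). Reasoning on interval and point-based disjunctive metric constraints in temporal contexts. *Journal of Artificial Intelligence Research*, 12, 35–86. arXiv:1105.6124.

Berkholz, C., & Vinall-Smeeth, H. (2023). A dichotomy for succinct representations of homomorphisms. In *Proceedings of ICALP*.

Buck, R. C. (1943). Partition of space. *American Mathematical Monthly*, 50, 541–544.

Chandra, A. K., & Markowsky, G. (1978). On the number of prime implicants. *Discrete Mathematics*, 24, 7–11.

Conrad, P. R., & Williams, B. C. (2011). Drake: An efficient executive for temporal plans with choice. *Journal of Artificial Intelligence Research*, 42, 607–659.

Dabrowski, K. K., Jonsson, P., Ordyniak, S., & Osipov, G. (2024). Algorithms and complexity of difference logic. arXiv:2402.03273.

Darwiche, A. (2001). Decomposable negation normal form. *Journal of the ACM*, 48, 608–647.

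de Colnet, A. (2020). A lower bound on DNNF encodings of pseudo-Boolean constraints. In *Proceedings of SAT*. arXiv:2101.01953.

Dechter, R., Meiri, I., & Pearl, J. (1991). Temporal constraint networks. *Artificial Intelligence*, 49, 61–95.

Jerrum, M., & Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29, 874–897.

Lagerkvist, V., Groven, J., & Eriksson, L. (2026). Towards single exponential time for temporal and spatial reasoning: A study via redundancy and dynamic programming. arXiv:2605.21267.

Postnikov, A., & Stanley, R. P. (2000). Deformations of Coxeter hyperplane arrangements. *Journal of Combinatorial Theory, Series A*, 91, 544–597.

Schwalb, E., & Dechter, R. (1997). Processing disjunctions in temporal constraint networks. *Artificial Intelligence*, 93, 29–61.

Szele, T. (1943). Kombinatorikai vizsgálatok az irányított teljes gráffal kapcsolatban. *Matematikai és Fizikai Lapok*, 50, 223–256.
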